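\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}
\newcommand\dist{\operatorname{dist}}

\begin{document}

\title{The Supremum, the Infimum and the Optimal Regularity\\ of Dynkin Games for L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the optimal regularity of the value function of a perpetual discounted Dynkin game driven by a L\'evy process, for uniformly separated payoffs of class $C^3_b$. Nothing is assumed about the stopping sets. On the line, and for every L\'evy process, the derivative of the value has modulus of continuity $\max\{\P(S\le h),\P(I\ge -h)\}$, where $S$ and $I$ are the supremum and the infimum up to an exponential time. There is no process for which this can be improved.
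In $\R^d$ the same holds, with the extrema of the projections, for pure jump processes whose small jumps have, at every scale, comparable intensity in all half-spaces and control the drift. No symmetry, density or fixed order is required. For these processes the stopping boundaries are of class $C^{1,\eta}$ near every point of non-degenerate contact. An example shows that some hypothesis on the process is needed in dimension two. Optimal stopping problems are a particular case.
\end{abstract}

\section{Introduction}

In a Dynkin game two players observe a process $X$, and either of them may stop it. If the max player stops first he receives $G_1(X)$ from the min player. Otherwise he receives the larger amount $G_2(X)$. The game goes back to Dynkin \cite{dynkin}. For a wide class of Markov processes, Ekstr\"om and Peskir \cite{ep} proved that it has a value $V$, and that each player should stop on the set where $V$ meets his payoff. This paper is about how smooth $V$ is, and in particular how it detaches from the payoffs, when $X$ is a L\'evy process.

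For Brownian motion the derivative of $V$ is Lipschitz. With jumps even smooth pasting may fail. Starting from the solution of the American put by Mordecki \cite{mordecki}, Alili and Kyprianou \cite{ak} showed that its value is smooth exactly when the infimum $I$ of the process, up to an exponential time, has no atom at zero. Surya \cite{surya} treated other one-sided problems, and Mordecki and Oli\'u \cite{mo} two-sided ones. For games, Aspirot, Mordecki and Sosa \cite{ams} proved a verification theorem: if suitable monotone averaging functions can be found, the equilibrium is given by two thresholds and
\begin{equation}\label{eq:ams}
V(x)=\E_xQ_S(S)+\E_xQ_I(I).
\end{equation}
For smooth averaging functions, the angles of $V$ at the thresholds are then multiples of $\P(S=0)$ and $\P(I=0)$. These authors suggest that the laws of $S$ and $I$ should do for L\'evy processes what the fundamental solutions do for diffusions. All the results just quoted read the regularity from a formula, and so require the stopping sets to be known. De Angelis and Peskir \cite{dp} obtain $C^1$ regularity in optimal stopping without a formula, from probabilistic regularity of the stopping boundary.

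Quantitative results come from the theory of nonlocal obstacle problems. Caffarelli, Salsa and Silvestre \cite{css} proved that the value of a stopping problem for the isotropic $\alpha$-stable process is of class $C^{1,\alpha/2}$. Homogeneous jump densities comparable with $|y|^{-d-\alpha}$ were treated by Caffarelli, Ros-Oton and Serra \cite{crs} and by Figalli, Ros-Oton and Serra \cite{frs}, and the Cauchy process with drift in \cite{fr}. Ros-Oton and Weidner obtained the optimal regularity for all symmetric densities comparable with $|y|^{-d-\alpha}$ \cite{rw2}, and for symmetric stable processes with spherical density in $L^p$, $p>d/\alpha$ \cite{rw1}. In all these works the process has a jump density and a fixed order $\alpha$. For two obstacles see Safdari \cite{safdari}, and for the related linear boundary problem see \cite{drsv,gr}.

We show that the two lines of work describe one phenomenon. The laws of the extrema govern the regularity of the game, whether or not it has thresholds or averaging functions. For bounded, smooth and uniformly separated payoffs, Theorem \ref{thm:1} states that
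\[
|V'(x+h)-V'(x)|\le C\max\{\P(S\le h),\P(I\ge -h)\}
\]
for \emph{every} real L\'evy process. Proposition \ref{prop:sharp} shows that the bound is optimal for every process. Theorem \ref{thm:2} gives the same estimate in $\R^d$ under a non-degeneracy condition (J) on the small jumps. The jump measure may be singular and asymmetric, and its order may change with the scale. In this generality the rate of detachment depends on the direction and need not be a power. Under (J), Theorem \ref{thm:3} identifies this rate at each non-degenerate boundary point, and shows that the boundary is of class $C^{1,\eta}$ there.

Our substitute for \eqref{eq:ams} is the decomposition of the value as a difference of two excessive functions, due to Bismut \cite{bismut} (see also \cite{alm}). A comparison in the manner of Hanouzet and Joly \cite{hj} shows that both terms are semiconvex. On the line, this allows us to compare an arbitrary stopping set with a half-line. In $\R^d$ the right half-space has to be found first. For this we take from \cite{crs} the selection of scales of maximal growth and the principle that an almost positive derivative is positive. The study of quotients of derivatives comes from \cite{ac}, and the comparison of harmonic functions with mean exit times from \cite{bkk}. We use neither a Harnack inequality, which can fail under (J), nor a classification of blow-ups.

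Section \ref{sec:prel} introduces the game and its decomposition. Section \ref{sec:main} states the theorems and proves the one-dimensional result and its optimality. Section \ref{sec:fluct} collects fluctuation estimates, which are used in Section \ref{sec:proofs} to prove the results in $\R^d$. Section \ref{sec:ex} contains examples and Section \ref{sec:concl} the conclusions.

\section{Preliminaries}\label{sec:prel}

Let $X$ be a L\'evy process in $\R^d$, with generator $L$ and jump measure $\Pi$, in a filtration satisfying the usual conditions. Under $\P_x$ it starts from $x$, and $\P=\P_0$. Fix $r>0$ and an independent exponential time $e_r$ of parameter $r$. For a unit vector $n$ and $h\ge0$ put
\[
U_n(h)=\P\Big(\inf_{t\le e_r}n\cdot X_t\ge -h\Big),\qquad \omega(h)=\sup_{|n|=1}U_n(h).
\]
When $d=1$, let $S$ and $I$ be the supremum and the infimum of $X$ on $[0,e_r]$. Then $U_1(h)=\P(I\ge-h)$ and $U_{-1}(h)=\P(S\le h)$. The strong Markov property at the first passage below $-h$ shows that $U_n$ is subadditive. Since $U_n(1)\ge\P(\sup_{t\le e_r}|X_t|\le1)>0$, we have
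\begin{equation}\label{eq:subadd}
U_n(2h)\le 2U_n(h),\qquad U_n(h)\ge c\,(h\wedge1).
\end{equation}

\begin{definition}[Dynkin game]
A pair of payoffs is \emph{admissible} if $G_1,G_2\in C_b^3(\R^d)$ and $G_2-G_1\ge2\delta$ for some $\delta>0$. The value of the game is
\[
V(x)=\inf_\sigma\sup_\tau\E_x\big(e^{-r\tau}G_1(X_\tau)\ind_{\{\tau\le\sigma\}}+e^{-r\sigma}G_2(X_\sigma)\ind_{\{\sigma<\tau\}}\big),
\]
where $\sigma,\tau$ are stopping times and nothing is paid if both are infinite. The stopping sets are $D_i=\{V=G_i\}$, $i=1,2$.
\end{definition}

If $G_2$ is a constant larger than $\sup G_1^+$, this is the optimal stopping problem with reward $G_1$. The payoffs are always assumed admissible. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the law of $X$, on $r$ and $\delta$, and on a bound for the $C^3_b$ norms of the payoffs. Further dependence is shown by a subscript. Balls are open, $B_R=B(0,R)$, and $\tau_A=\inf\{t\ge0\colon X_t\notin A\}$.

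In the proofs we replace discounting by killing at time $e_r$. Functions vanish at the cemetery, and stopping times are truncated at $e_r$. Thus $\E_xg(X_\tau)$ stands for $\E_x(e^{-r\tau}g(X_\tau))$ and $\E_x\tau$ stands for $\E_x\int_0^\tau e^{-rt}dt$. The process is dead at time $\tau$ with probability $r\E_x\tau$.

We use the basic theorem of optimal stopping \cite[Chapter I]{ps}. For bounded Lipschitz $g$, the function $\mathcal Rg(x)=\sup_\tau\E_xg(X_\tau)$ is the least excessive majorant of $g$, and $\mathcal Rg(X_t)$ is a martingale up to the entrance time of $\{\mathcal Rg=g\}$. By spatial homogeneity $\mathcal Rg$ is Lipschitz.

\begin{proposition}\label{prop:dec}
We have $G_1\le V\le G_2$ and $V=J_1-J_2$, where $J_i$ is excessive and $J_i(X_t)$ is a martingale up to the entrance time $T_i$ of $D_i$. Each $J_i$ is bounded by $C$ and $C$-Lipschitz, and $J_i(x)+C|x|^2$ is convex. Moreover $\dist(D_1,D_2)\ge c$.
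\end{proposition}

\begin{proof}
Let $G_0=(G_1+G_2)/2$, and let $W_1,W_2$ be the potentials of the positive and negative parts of $(r-L)G_0$. They are bounded, continuous and excessive, and $W_1-W_2=G_0$. Hence
\[
W_2+G_1\le W_1-\delta,\qquad W_1-G_2\le W_2-\delta .
\]
Put $J_1^0=J_2^0=0$, $J_1^{k+1}=\mathcal R(J_2^k+G_1)$ and $J_2^{k+1}=\mathcal R(J_1^k-G_2)$. By induction $J_i^k$ increases with $k$ and is at most $W_i$. The limits satisfy $J_1=\mathcal R(J_2+G_1)$ and $J_2=\mathcal R(J_1-G_2)$.

Let $\mathcal Tg$ be either $g(\cdot+h)$ or $\frac12(g(\cdot+h)+g(\cdot-h))$, and let $\lambda=\delta^{-1}\max_i\|G_i-\mathcal TG_i\|_\infty$. We claim that $(1+\lambda)J_i^k\le\mathcal TJ_i^k+\lambda W_i$. This is clear for $k=0$. If it holds for $k$, then
\[
(1+\lambda)(J_2^k+G_1)\le\mathcal T(J_2^k+G_1)+\lambda(\delta+W_2+G_1)\le\mathcal TJ_1^{k+1}+\lambda W_1 .
\]
The right side is excessive, so it dominates $(1+\lambda)J_1^{k+1}$. The argument for $J_2^{k+1}$ is the same. In the limit $J_i-\mathcal TJ_i\le C\lambda$. As $\lambda\le C|h|$ in the first case and $\lambda\le C|h|^2$ in the second, $J_i$ is Lipschitz and semiconvex.

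The function $J_1-J_2$ lies between $G_1$ and $G_2$. Along $X$ it is a supermartingale until it equals $G_2$, and a submartingale until it equals $G_1$. By optional stopping it is the value. Finally, the Lipschitz function $V-G_1$ vanishes on $D_1$ and is at least $2\delta$ on $D_2$.
\end{proof}

Replacing $(G_1,G_2)$ by $(-G_2,-G_1)$ exchanges $J_1$ and $J_2$, so it is enough to study one player. We write
\[
D=D_1,\qquad w=V-G_1\ge0,\qquad f=(r-L)G_1 .
\]
The function $f$ is Lipschitz. By semiconvexity, the one-sided directional derivatives $w'(x;v)$ exist everywhere.

\begin{lemma}\label{lem:der}
Let $|v|=1$ and $g=w'(\cdot\,;v)$. Suppose that before the stopping time $\tau$ the process stays at a fixed positive distance from $D_2$. Then
\begin{itemize}
\item[\rm(a)] $g(x)\le\E_xg^+(X_\tau)+C\E_x\tau$;
\item[\rm(b)] $g(x)\ge\E_xg(X_\tau)-C\E_x\tau$, if also $\tau\le T_1$.
\end{itemize}
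\end{lemma}

\begin{proof}
For small $h\ge0$, the process $Z^h_t=w(X_t+hv)-\int_0^tf(X_s+hv)ds$ is a supermartingale up to $\tau$. It is a martingale up to $\tau\wedge T^h$, where $T^h$ is the entrance time of $X+hv$ in $D$. Let $g_h=(w(\cdot+hv)-w)/h$. Stopping $Z^h-Z^0$ at $\tau\wedge T^h$, and using $g_h(X_{T^h})\le0$, gives (a) for $g_h$. If $\tau\le T_1$, stopping it at $\tau$ gives (b) for $g_h$. Let $h\downarrow0$, with bounded convergence.
\end{proof}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:1}
Let $X$ be any real L\'evy process and let the payoffs be admissible. Then $V$ has one-sided derivatives everywhere, and for all $x,y\in\R$ and all choices of signs
\begin{equation}\label{eq:thm1}
|V'(x\pm)-V'(y\pm)|\le C\max\big\{\P(S\le|x-y|),\ \P(I\ge-|x-y|)\big\}.
\end{equation}
Moreover, for every $a\in D_i$ and $h>0$,
\begin{equation}\label{eq:onesided}
|V-G_i|(a+h)\le Ch\P(I\ge-h),\qquad |V-G_i|(a-h)\le Ch\P(S\le h).
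\end{equation}
\end{theorem}

In higher dimension we consider processes with $\Pi\ne0$ and no Gaussian part. For $R>0$ define the drift $b_R$ and the time scale $\varphi(R)$ by
\[
Lg(x)=b_R\cdot\nabla g(x)+\int\big(g(x+y)-g(x)-y\cdot\nabla g(x)\ind_{\{|y|\le R\}}\big)\Pi(dy),
\qquad \frac1{\varphi(R)}=\int\Big(1\wedge\frac{|y|^2}{R^2}\Big)\Pi(dy).
\]
Such a process \emph{satisfies} (J) if there is $\kappa\in(0,1)$ such that, for all sufficiently small $R$,
\begin{equation}
\inf_{|n|=1}\Pi\{y\colon|y|\le R,\ n\cdot y\ge\kappa R\}\ge\frac{\kappa}{\varphi(R)}
\qquad\text{and}\qquad |b_R|\le\frac{R}{\kappa\varphi(R)}.\tag{J}
\end{equation}

\begin{theorem}\label{thm:2}
Let $X$ be a L\'evy process in $\R^d$ satisfying {\rm(J)} and let the payoffs be admissible. Then $V\in C^1(\R^d)$ and
\begin{equation}\label{eq:thm2}
|\nabla V(x)-\nabla V(y)|\le C\,\omega(|x-y|),\qquad x,y\in\R^d .
\end{equation}
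Furthermore, uniformly in $n$ and $0<h\le1$,
\begin{equation}\label{eq:formula}
U_n(h)\asymp\exp\Big(-\int_{\varphi(h)}^1\P(n\cdot X_t<0)\frac{dt}t\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:3}
Under the hypotheses of Theorem \ref{thm:2} there is $\eta>0$ with the following property. Let $x_0\in\partial D_i$ and $m(s)=\sup_{B(x_0,s)}|\nabla(V-G_i)|$. Then one of two alternatives holds, with constants that may depend on $x_0$ and on the payoffs.
\begin{itemize}
\item[\rm(i)] The contact is degenerate: $m(s)=O\big(s^\eta\inf_nU_n(s)\big)$ as $s\to0$.
\item[\rm(ii)] Near $x_0$ the set $D_i$ is the subgraph of a $C^{1,\eta}$ function, and $m(s)\asymp U_n(s)$ as $s\to0$, where $n$ is the outer normal of $D_i$ at $x_0$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:1}}

Let $j_i$ and $w'$ be the right derivatives of $J_i$ and $w$. Each $j_i$ is bounded, and $j_i(x)+Cx$ is non-decreasing. Fix a constant $\ell\in(0,1)$ with $\dist(D_1,D_2)\ge2\ell$. Let $a\in D$, $0<h<\ell$ and $x=a+h$. Let $\tau$ be the exit time of $[a,a+\ell)$, and $T$ the first passage time below $a$.

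The strong Markov property at $\tau$ gives
\begin{equation}\label{eq:1a}
r\E_x\tau+U_1(\ell)\P_x(X_\tau\ge a+\ell)\le U_1(h).
\end{equation}
At $T$ it gives the identity $\E(e^I;I<-h)=\E_x(e^{X_T-x};T<e_r)\E e^I$, as in \cite[Corollary 2]{ak}. Hence $\E_x(e^{X_T-a};T<e_r)\ge1-U_1(h)/\E e^I$, and the overshoot satisfies
\begin{equation}\label{eq:1b}
\E_x\big((a-X_\tau)^+\wedge1\big)\le C\E_x\big(1-e^{X_T-a};T<e_r\big)\le CU_1(h).
\end{equation}

Consider the bounded function $k=(w')^++j_2=\max\{j_1-G_1',j_2\}$. Since $a$ is a minimum of $w$, we have $j_1(a-)-G_1'(a)\le j_2(a-)$. Semiconvexity then gives
\[
k(z)\le j_2(a-)+C\big((a-z)\wedge1\big),\qquad z<a,
\]
whatever the shape of $D$ to the left of $a$. The process may leave $[a,a+\ell)$ with $X_\tau=a$, so we use this bound with the exit time $\tau'$ of $[a',a'+\ell)$, where $a'<a$ is close to $a$. Taking difference quotients in Proposition \ref{prop:dec} gives $j_2(x)=\E_xj_2(X_{\tau'})$. Adding Lemma \ref{lem:der}(a), we get
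\[
j_1(x)-G_1'(x)\le\E_xk(X_{\tau'})+C\E_x\tau' .
\]
Apply \eqref{eq:1a} and \eqref{eq:1b} with $a'$ and $x-a'$ in place of $a$ and $h$, and let $a'\uparrow a$. As $U_1$ is right continuous,
\begin{equation}\label{eq:1c}
j_1(a+h)-G_1'(a+h)\le j_2(a-)+CU_1(h).
\end{equation}
Since $j_2(a-)\le j_2(a+h)+Ch$, it follows from \eqref{eq:subadd} that $w'(a+h)\le CU_1(h)$. Integration gives the first bound in \eqref{eq:onesided}, which is trivial for $h\ge\ell$. The same argument for $-X$ gives the second bound, and also
\[
j_1((a-h)-)-G_1'(a-h)\ge j_2(a)-CU_{-1}(h).
\]
Subtract this from \eqref{eq:1c} and use $j_2(a-)\le j_2(a)$:
\begin{equation}\label{eq:1d}
j_1(a+h)-j_1((a-h)-)\le C\omega(h),\qquad a\in D,\quad 0<h<\ell .
\end{equation}

Now let $x$ be arbitrary and $0<h<\ell/2$. Put $\Delta=j_1(\cdot+h)-j_1$, and let $\rho$ be the first time that $[X_t,X_t+2h]$ meets $D$. For $0\le y\le2h$ the process $J_1(X_t+y)$ is a martingale up to $\rho$, so $\Delta(x)=\E_x\Delta(X_\rho)$. By \eqref{eq:1d} and semiconvexity, $\Delta(X_\rho)\le C\omega(2h)+Ch$. Also $\Delta\ge-Ch$. Thus $|\Delta|\le C\omega(h)$, and for $h\ge\ell/2$ this is trivial. The same holds for $j_2$, which proves \eqref{eq:thm1} for right derivatives. The other signs, and the case $x=y$, follow by taking limits, because $\omega$ is right continuous. \qed

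\subsection{Optimality and smooth pasting}

The examples that attain the bounds are of the form \eqref{eq:ams}.

\begin{proposition}\label{prop:sharp}
For every L\'evy process in $\R^d$ and every unit vector $n$ there are admissible payoffs, with $\delta=1/2$ and norms bounded independently of $n$, such that $V=G_1$ on $\{n\cdot x\le0\}$ and
\[
(V-G_1)(2hn)\ge\tanh(h)\,U_n(h),\qquad h>0 .
\]
\end{proposition}

\begin{proof}
Let $M=\sup_{t\le e_r}(-n\cdot X_t)$, $G_1(x)=\E\tanh(M-n\cdot x)$ and $G_2=2$. The function $\E\tanh((M-n\cdot x)^+)$ is the expected supremum, along the path from $x$, of a non-negative function that vanishes on $\{n\cdot y>0\}$. So it is excessive, and it is a martingale along $X$ until $X$ leaves this half-space (compare \cite[Lemmas 1 and 2]{ams}). It lies between $G_1$ and $G_2$ and equals $G_1$ outside the half-space. Therefore it is the value, and $(V-G_1)(2hn)=\E\tanh((2h-M)^+)$.
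\end{proof}

So the rates in \eqref{eq:thm1}, \eqref{eq:onesided} and \eqref{eq:thm2} cannot be improved over the class of admissible payoffs. We also obtain the following.

\begin{corollary}
For a real L\'evy process, $V\in C^1$ for all admissible payoffs if and only if $\P(S=0)=\P(I=0)=0$.
\end{corollary}

\section{Fluctuation estimates}\label{sec:fluct}

In this section and the next, (J) is in force. It is preserved by dilations of space, so we may assume that it holds for $R\le2/\kappa$ and that $\dist(D_1,D_2)\ge4$. We have
\[
\frac1{\varphi(\kappa R)}-\frac1{\varphi(2R)}\ge\frac34\Pi\{\kappa R\le|y|\le R\}\ge\frac{3\kappa}{4\varphi(2R)} .
\]
Iterating gives, for some $\alpha_0>0$, the first inequality in
\begin{equation}\label{eq:scaling}
c(R/s)^{\alpha_0}\le\varphi(R)/\varphi(s)\le(R/s)^2,\qquad 0<s\le R\le1 .
\end{equation}
The second follows from the definition of $\varphi$.

\subsection{Balls and half-spaces}

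Put $\Sigma(n,s)=\{y\colon n\cdot y\ge s,\ |y|\le3s/\kappa\}$. The next lemma is a version of Pruitt's estimates \cite{pruitt}.

\begin{lemma}\label{lem:exit}
Let $0<s\le1$ and let $\tau$ be a stopping time.
\begin{itemize}
\item[\rm(a)] $\E_x\big(1\wedge|X_\tau-x|^2/s^2\big)\le C\E_x\tau/\varphi(s)$.
\item[\rm(b)] If $\tau\le\tau_{B(z,s)}$, then $\P_x(X_\tau-z\in\Sigma(n,s))\ge c\E_x\tau/\varphi(s)$ for every unit vector $n$.
\item[\rm(c)] $\E_x\tau_{B(z,s)}\le C\varphi(s)$ and $\E_z\tau_{B(z,s)}\ge c\varphi(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply Dynkin's formula to $g(y)=|y-x|^2/(s^2+|y-x|^2)$, which satisfies $|Lg|\le C/\varphi(s)$. For (b), jumps with $|y|\le2s/\kappa$ and $n\cdot y\ge2s$ occur at rate at least $c/\varphi(s)$. Such a jump during $(0,\tau]$ lands in $z+\Sigma(n,s)$, outside $B(z,s)$, so it can only occur at time $\tau$. Now use the compensation formula. The first bound in (c) follows from (b). The second follows from (a), since at the exit time the process is either outside the ball or dead.
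\end{proof}

The following splitting is a standard source of gradient estimates, see \cite{ssw}.

\begin{lemma}\label{lem:split}
Let $0<\rho\le1$ and $t=\varphi(\rho)$. Before killing, $X_t-X_0=\rho Z+Z'$, where $Z$ and $Z'$ are independent, $\E|Z|^2\le1$, and $Z$ has a smooth density $q$ with $q(y)+|\nabla q(y)|\le C(1+|y|)^{-d-2}$.
\end{lemma}

\begin{proof}
Let $\rho Z$ be the compensated sum of the jumps of size at most $\rho$, and write $\E e^{i\xi\cdot Z}=e^{-\psi(\xi)}$. Since $t\int_{|y|\le\rho}|y/\rho|^2\Pi(dy)\le1$, we have $\E|Z|^2\le1$ and $|\nabla\psi(\xi)|\le|\xi|$, and all higher partial derivatives of $\psi$ are bounded by one. For $|\xi|\ge1$, (J) at radius $\rho/|\xi|$ and \eqref{eq:scaling} give $\Re\psi(\xi)\ge ct/\varphi(\rho/|\xi|)\ge c|\xi|^{\alpha_0}$. So $e^{-\psi}$ stays in a bounded subset of the Schwartz space, and so does $q$.
\end{proof}

\begin{lemma}\label{lem:half}
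Formula \eqref{eq:formula} holds, and there is $\eps\in(0,1)$ such that, for all $n$ and $0<s\le R\le1$,
\begin{equation}\label{eq:ratio}
c\Big(\frac Rs\Big)^{\eps}\le\frac{U_n(R)}{U_n(s)}\le C\Big(\frac sR\Big)^{4\eps}\min\Big\{\frac Rs,\frac{\varphi(R)}{\varphi(s)}\Big\}.
\end{equation}
If $n\cdot(X_t-x)\ge-h$ for all $t<\tau$, then for $0<s\le1$
\begin{equation}\label{eq:half}
\P_x(|X_\tau-x|\ge s)\le C\,\frac{\E_x(\tau\wedge\tau_{B(x,s)})}{\varphi(s)}\le C\,\frac{U_n(h)}{U_n(s)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=n\cdot X$, not killed, and $I_n=\inf_{t\le e_r}Y_t$. By subadditivity $U_n(h)\asymp\E e^{I_n/h}$. The Wiener--Hopf factorization \cite[Theorem VI.5]{bertoin} states that
\[
-\log\E e^{I_n/h}=\int_0^\infty\E\big(1-e^{Y_t/h};Y_t<0\big)e^{-rt}\frac{dt}t .
\]
For $t\le\varphi(h)$ the expectation is at most $C(t/\varphi(h))^{1/2}$, by Lemma \ref{lem:exit}(a). For $t=\varphi(\rho)$ with $h\le\rho\le1$, the density of $Y_t$ is at most $C/\rho$ by Lemma \ref{lem:split}. Hence $\E(e^{Y_t/h};Y_t<0)\le Ch/\rho\le C(\varphi(h)/t)^{1/2}$. These two errors, the range $t\ge\varphi(1)$ and the factor $e^{-rt}$ change the integral by a bounded amount. This proves \eqref{eq:formula}.

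For small $t$, choose $s$ with $\varphi(s)=At$. If the constant $A$ is large, then by Lemma \ref{lem:exit}(a) the process stays alive in $B_s$ up to time $t$ with probability at least $1/2$. By Lemma \ref{lem:exit}(b), at time $t\wedge\tau_{B_s}$ it is in $\Sigma(n,s)$ with probability at least $c$. The strong Markov property gives $\P(Y_t>0)\ge c$, and likewise $\P(Y_t<0)\ge c$. So by \eqref{eq:formula} the ratio $U_n(R)/U_n(s)$ lies between constant multiples of $(\varphi(R)/\varphi(s))^{c}$ and $(\varphi(R)/\varphi(s))^{1-c}$.

For $s\le1/3$, the process leaves $B_s$ into $\Sigma(-n,3s)$ with probability at least $c$. In that case the first passage of $Y$ below $-s$ also takes it below $-2s$. Therefore $U_n(2s)\le(2-c)U_n(s)$. Together with \eqref{eq:scaling}, these bounds give \eqref{eq:ratio}.

The first inequality in \eqref{eq:half} is Lemma \ref{lem:exit}(a) at $\tau'=\tau\wedge\tau_{B(x,s)}$. The second follows from Lemma \ref{lem:exit}(b) and $U_n(h)\ge\P_x(X_{\tau'}-x\in\Sigma(n,s))U_n(s)$.
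\end{proof}

\subsection{Two gauges and an interior estimate}

Since the process has no fixed order, we build substitutes for power functions from the laws $U_n$. Take $\Lambda\ge2$ such that $\Lambda^\eps$ exceeds the constant $C$ in \eqref{eq:ratio}. Let $\gamma=1$ on $[1,\infty)$, put
\[
\frac{\gamma(\Lambda^{-k})}{\gamma(\Lambda^{-k-1})}=\Lambda^\eps\sup_n\frac{U_n(\Lambda^{-k})}{U_n(\Lambda^{-k-1})},\qquad k\ge0,
\]
and interpolate linearly. Let $\Gamma(s)=(s\wedge1)^\eps\gamma(s)$. Both functions are continuous and non-decreasing. Multiplying the ratios we obtain, for all $n$ and $0<s\le R\le1$,
\begin{equation}\label{eq:gauge}
\frac{\Gamma(R)}{\Gamma(s)}\le C\Big(\frac sR\Big)^{\eps}\min\Big\{\frac Rs,\frac{\varphi(R)}{\varphi(s)}\Big\},
\qquad
\frac{U_n(R)}{U_n(s)}\le C\Big(\frac sR\Big)^{\eps}\frac{\gamma(R)}{\gamma(s)} .
\end{equation}
In particular both gauges are doubling, and
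\begin{equation}\label{eq:gauge1}
s+\varphi(s)\le C\Gamma(s),\qquad\Gamma(s)\le\gamma(s)\le Cs^\eps U_n(s),\qquad 0<s\le1 .
\end{equation}
For a bounded function $g$ define
\[
\|g\|_R=\sup_y|g(y)|\frac{\Gamma(R)}{\Gamma(R\vee|y|)} .
\]
This norm increases with $R$, while $\|g\|_R/\Gamma(R)$ decreases. Also $\|g(z+\cdot)\|_R\le C(1+|z|/R)\|g\|_R$. Apply Lemma \ref{lem:exit}(a) at the radii $2^kR\le1$ and sum, using \eqref{eq:gauge}. This gives, for any stopping time,
\begin{equation}\label{eq:tail}
\E_x\big(|g(X_\tau)|;\ |X_\tau-x|\ge R\big)\le C\|g\|_R\frac{\E_x\tau}{\varphi(R)},\qquad|x|\le R\le1 .
\end{equation}

\begin{lemma}\label{lem:int}
Let $0<R\le1$ and let $g$ be a Borel function with $\|g\|_R\le a$. Suppose that $|g(x)-\E_xg(X_\tau)|\le a\E_x\tau/\varphi(R)$ whenever $x\in B_R$ and $\tau\le\tau_{B_R}$. Then
\[
|g(x)-g(x')|\le Ca\Big(\frac sR\Big)^{\eps/2}\frac{\Gamma(s)}{\Gamma(R)},\qquad x,x'\in B_{R/2},\quad|x-x'|\le s\le R .
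\]
\end{lemma}

\begin{proof}
By \eqref{eq:tail} we may replace $g$ by $g\ind_{B_{2R}}$ and $a$ by $Ca$. So assume $|g|\le1$ and $a=1$. Let $P_t$ be the semigroup of the killed process. Stopping at $t\wedge\tau_{B_R}$ and using Lemma \ref{lem:exit}(a), we get $|g-P_tg|\le Ct/\varphi(R)$ in $B_{3R/4}$.

Let $\rho\le R$ and $t=\varphi(\rho)$. In Lemma \ref{lem:split}, both $\P(|Z'|\ge R/8)$ and $\int_{\rho|y|\ge R/8}|\nabla q|$ are at most $Ct/\varphi(R)+C(\rho/R)^2\le Ct/\varphi(R)$. Hence for every bounded $u$
\[
|\nabla P_tu(x)|\le\frac C\rho\Big(\sup_{B(x,R/4)}|u|+\frac{t}{\varphi(R)}\|u\|_\infty\Big).
\]
Let $2^Ns\le R<2^{N+1}s$ and $t_k=\varphi(2^ks)$, and write
\[
g=(g-P_{t_0}g)+\sum_{k<N}P_{t_k}(g-P_{t_{k+1}-t_k}g)+P_{t_N}g .
\]
The two estimates give $|g(x)-g(x')|\le C\sum_{k=0}^N2^{-k}\varphi(2^ks)/\varphi(R)$. By \eqref{eq:gauge}, used on $[s,2^ks]$ and on $[2^ks,R]$, each term is at most $C(s/R)^\eps\Gamma(s)/\Gamma(R)$. Finally $N+1\le C(R/s)^{\eps/2}$.
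\end{proof}

\section{Proofs of Theorems \ref{thm:2} and \ref{thm:3}}\label{sec:proofs}

We study $w$ near an arbitrary point of $D$, which we take as the origin. The constants do not depend on this point.

\subsection{Differentiability}

\begin{lemma}\label{lem:c1}
The functions $J_1,J_2$ are of class $C^1$. If $0\in D$, then for $x,y\in B_2$ and $\tau\le\tau_{B_2\setminus D}$,
\begin{gather}
|\nabla J_2(x)-\nabla J_2(y)|\le C\Gamma(|x-y|),\label{eq:j2}\\
w(y)\ge w(x)+\nabla w(x)\cdot(y-x)-C|y-x|\Gamma(|y-x|),\label{eq:sc}\\
|\nabla w(x)-\E_x\nabla w(X_\tau)|\le C\E_x\tau .\label{eq:mg}
\end{gather}
\end{lemma}

\begin{proof}
Lemma \ref{lem:int}, applied to difference quotients, shows that $J_i$ is $C^1$ outside $D_i$. With balls of radius one it gives \eqref{eq:j2}. For $x\in B_2$ put $\partial w(x)=\partial J_1(x)-\nabla(J_2+G_1)(x)$, where $\partial J_1$ is the subdifferential of the semiconvex function $J_1$. This set depends upper semicontinuously on $x$. We have $w'(x;v)=\max_{q\in\partial w(x)}q\cdot v$, and \eqref{eq:sc} holds with any $q\in\partial w(x)$ in place of the gradient.

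Let $p$ have maximal norm in $\partial w(0)$, and suppose that $p\neq0$. Put $v=p/|p|$ and $g=w'(\cdot\,;v)$. Then $g(0)=|p|$ and $\limsup_{y\to0}g^+(y)\le|p|$. If $y\in\Sigma(-v,s)$ and $q\in\partial w(y)$, then as $s\to0$
\[
|q|\le|p|+o(1),\qquad q\cdot y\ge-o(|y|),\qquad v\cdot y\le-\kappa|y|/3 ,
\]
where the second bound comes from \eqref{eq:sc} and $w(y)\ge w(0)$. Decomposing $v$ along $y$ and its orthogonal complement, we get $g^+(y)\le(1-\kappa^2/9)^{1/2}|p|+o(1)$. For $\tau=\tau_{B_s}$, Lemma \ref{lem:exit} shows that $\E\tau\to0$, that $X_\tau\to0$ in probability, and that $\P(X_\tau\in\Sigma(-v,s))\ge c$. This contradicts Lemma \ref{lem:der}(a).

So $\partial w(0)=\{0\}$. Thus $J_1$ is differentiable everywhere and, being semiconvex, it is $C^1$. The same holds for $J_2$. Finally \eqref{eq:mg} is Lemma \ref{lem:der}(b) for $v$ and $-v$.
\end{proof}

Note that $\nabla w=0$ on $D$. Put $m(s)=\max_{|y|\le s}|\nabla w(y)|$. Call a radius $R$ \emph{active} if $m(R)\ge\Theta_1\Gamma(R)$, where $\Theta_1\ge1$ is a large constant, fixed in Lemma \ref{lem:fat}. Since $m\le C$, active radii are as small as we wish when $\Theta_1$ is large.

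For an active $R$, let $n_R$ be the direction of $\nabla w$ at a point where $m(R)$ is attained. By \eqref{eq:sc} at that point, for $\Theta_1$ large,
\begin{equation}\label{eq:plane}
w(y)\ge m(R)\big(n_R\cdot y-\tfrac32R\big),\qquad|y|\le10R/\kappa .
\end{equation}
Let $\Sigma_R=\Sigma(n_R,3R)$. By \eqref{eq:sc}, $\nabla w(y)\cdot y\ge w(y)-CR\Gamma(R)$ on this convex set. Hence
\begin{equation}\label{eq:safe}
(\Sigma_R+B_R)\cap D=\emptyset,\qquad|\nabla w|\ge c\,m(R)\quad\text{on }\Sigma_R .
\end{equation}

\subsection{The direction of the gradient}

The first lemma produces a direction of approximate monotonicity. The second turns approximate monotonicity into exact monotonicity.

\begin{lemma}\label{lem:fat}
If $R$ is active and $\|\nabla w\|_R=m(R)$, there is a vector $\nu$ with $|\nu|\le C$ such that
\[
\partial_\nu w\ge|\nabla w|-C\Gamma(R)\quad\text{in }B_{cR}.
\]
\end{lemma}

\begin{proof}
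Write $m=m(R)$. We first show that $|D\cap B_{2AR}|\ge c_0R^d$. The constants are chosen in this order: $A>10$ large, $c_0$ small, and $\Theta_1$ so large that $2AR\le1$. Suppose that the inequality fails.

Since $J_i$ is semiconvex and $C^1$, the integrand in $LJ_i(x)$ is at least $-C(1\wedge|y|^2)$. By Tonelli's theorem, $L$ commutes with mollification on $J_i$. Proposition \ref{prop:dec} then shows that, almost everywhere, $0\le(r-L)J_i\le C$, with $(r-L)J_i=0$ outside $D_i$. Let $\mu=(r-L)J_1$, and let $L_R$ be $L$ without the jumps larger than $R$. Almost everywhere in $B_2$,
\[
L_Rw=F-\mu,\qquad F(x)=f(x)+rw(x)-\int_{|y|>R}\big(w(x+y)-w(x)\big)\Pi(dy).
\]
Points of $D$ are minima of $w$, so $L_Rw\ge0$ and $\mu\le F$ a.e.\ on $D\cap B_2$. From $\Pi\{|y|>s\}\le1/\varphi(s)$, $\|\nabla w\|_R=m$ and \eqref{eq:gauge}, the Lipschitz constant of $F$ in $B_{2AR}$ is at most $C_Am/\varphi(R)$.

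Let $\zeta$ be a standard radial mollifier supported in $B_R$, and let $w_*=w*\zeta$. By (J),
\[
\int_{\R^d\setminus D}\zeta F\le\int\zeta L_Rw=L_Rw_*(0)\le CRm/\varphi(R).
\]
For small $c_0$ we have $\int_D\zeta\le1/2$, so $F\le CRm/\varphi(R)$ at some point of $B_R$. Therefore
\[
0\le\mu\le C_A\frac{Rm}{\varphi(R)}\ind_D\quad\text{a.e.\ in }B_{2AR}.
\]
Put $a=m\Gamma(AR)/\Gamma(R)$, so that $\|\nabla w_*\|_{AR}\le Ca$. In $B_{AR}$,
\[
|(L-r)\nabla w_*|=|\nabla f*\zeta-\mu*\nabla\zeta|\le C+C_Ac_0m/\varphi(R)\le Ca/\varphi(AR),
\]
by \eqref{eq:gauge1}, if $c_0$ is small in terms of $A$. By Dynkin's formula, Lemma \ref{lem:int} applies at radius $AR$. It shows that the oscillation of $\nabla w_*$ on $B_{5R}$ is at most $CA^{-\eps/2}m$. On the other hand, \eqref{eq:plane}, $w_*\ge0$ and $w_*(0)\le Rm$ give
\[
w_*(5Rn_R)+w_*(-5Rn_R)-2w_*(0)\ge\tfrac32Rm ,
\]
so this oscillation is at least $3m/10$. For large $A$ we have a contradiction.

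The convex hull of $D\cap B_{2AR}$ thus has volume at least $c_0R^d$ and diameter at most $4AR$. So it contains a ball $B(z,2c_1R)$ with $0<c_1\le1$ constant. For $x\in B_R$, \eqref{eq:sc} gives $\nabla w(x)\cdot(y-x)\le CR\Gamma(R)$ for all $y\in D\cap B_{2AR}$, and hence for all $y$ in the hull. If $x\in B_{c_1R}$ and $\nabla w(x)\ne0$, take $y=z+x+c_1R\nabla w(x)/|\nabla w(x)|$. The lemma follows with $\nu=-z/(c_1R)$.
\end{proof}

\begin{lemma}\label{lem:spread}
For every $A\ge1$ there is $\delta_A>0$ with the following property. Let $\rho$ be active, $v\in\R^d$, $g=\partial_vw$ and $a>0$. Suppose that
\[
\max_{\Sigma_\rho}g\ge a,\qquad\|g\|_\rho\le Aa,\qquad\|g^-\|_\rho+|v|\Gamma(\rho)\le\delta_Aa .
\]
Then $g(x)\ge c_A\,a\,\E_x\tau_{B_{3\rho}\setminus D}/\varphi(\rho)\ge0$ for all $x\in B_\rho$.
\end{lemma}

\begin{proof}
Assume $\delta_A\le1$, and take $y_0\in\Sigma_\rho$ with $g(y_0)\ge a$. By \eqref{eq:safe}, \eqref{eq:mg} and \eqref{eq:gauge1}, Lemma \ref{lem:int} applies in $B(y_0,\rho)$. So $g\ge a/2$ on the closure of $B(y_0,\lambda\rho)$, for some $\lambda=\lambda_A\in(0,1/4)$.

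We steer the process to this ball. Let $y_1\in\Sigma_\rho$, $\lambda\rho\le|z-y_1|\le\rho/2$ and $s=\kappa^2\lambda\rho/9$. Starting from $z$, with probability at least $c$ the process leaves $B(z,s)$ into $z+\Sigma(n,s)$, where $n$ points from $z$ to $y_1$. This reduces its squared distance to $y_1$ by at least $2s\lambda\rho-9s^2/\kappa^2=s\lambda\rho$. After boundedly many such steps it has entered $B(y_1,\lambda\rho)$ without leaving $B(y_1,\rho)$. Now join any $y\in\Sigma_\rho$ to $y_0$ by a chain of boundedly many points of $\Sigma_\rho$, with spacing at most $\rho/4$. We find that from $y$ the process enters $B(y_0,\lambda\rho)$ before leaving $\Sigma_\rho+B_\rho$ with probability at least $c_A$.

Stop at the first of these two times, which has mean at most $C\varphi(\rho)$. Then \eqref{eq:mg}, and \eqref{eq:tail} at radius $10\rho/\kappa$, give
\[
g(y)\ge c_Aa-C\|g^-\|_\rho-C|v|\varphi(\rho).
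\]
For small $\delta_A$ we conclude that $g\ge c_Aa$ on all of $\Sigma_\rho$, with a smaller $c_A$.

Finally let $x\in B_\rho$ and $\tau=\tau_{B_{3\rho}\setminus D}$. Since $g=0$ on $D$, Lemma \ref{lem:exit}(b), \eqref{eq:tail} and \eqref{eq:mg} give
\[
g(x)\ge\big(c_Aa-C\|g^-\|_\rho-C|v|\varphi(\rho)\big)\E_x\tau/\varphi(\rho).
\]
Decreasing $\delta_A$ once more finishes the proof.
\end{proof}

Define the non-increasing function
\[
\Theta(s)=1+\sup_{t\ge s}\frac{m(t)}{\gamma(t)} .
\]
The next result says that the gradient can be large compared with $\gamma$ only if its direction is almost constant.

\begin{proposition}\label{prop:flat}
There are a constant $\eta_0\in(0,1)$ and a unit vector $n$ such that, for all $s>0$,
\[
\big|\nabla w-|\nabla w|\,n\big|\le C\,\Theta(s)^{-\eta_0}|\nabla w|\quad\text{in }B_s .
\]
\end{proposition}

\begin{proof}
We choose a small $\lambda\in(0,1/4)$, then a large $K\ge2$, and then a large $\Theta_0\ge\Theta_1$. For $k\ge0$ let $\rho_k$ be the largest $s>0$ with $m(s)\ge\Theta_0K^k\gamma(s)$, and let $\rho_k=0$ if there is none. Then
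\begin{equation}\label{eq:record}
m(s)\le\Theta_0K^k\gamma(s)\quad\text{for }s\ge\rho_k ,
\end{equation}
with equality at $\rho_k$ if $\rho_k>0$. In that case $\rho_k$ is active, and $\|\nabla w\|_{\rho_k}=m(\rho_k)$. All $\rho_k$ are small when $\Theta_0$ is large. If $\rho_0=0$ then $\Theta\le C$ and any $n$ will do, so assume $\rho_0>0$.

\emph{Step 1: exact monotonicity.} Let $\rho=\rho_0$. For $s\ge K\rho$ we have $m(s)/\Gamma(s)\le\Theta_0(s\wedge1)^{-\eps}$. At $s=K\rho$ this quotient is at least $c\Theta_0\rho^{-\eps}/K$. So for $\Theta_0$ large its maximum on $[K\rho,\infty)$ is attained at an active radius $R\le C_K\rho$, and $\|\nabla w\|_R=m(R)$.

Take $\nu$ from Lemma \ref{lem:fat}, and let $g=\partial_{\nu+\xi}w$ with $|\xi|\le1/2$. Then $g\ge\frac12|\nabla w|-C\Gamma(R)$ in $B_{cR}$, and this ball contains $\Sigma_\rho$ if $K$ is large. Also $\Gamma(\rho)\le\Gamma(R)\le C_Km(\rho)/\Theta_0$. Using \eqref{eq:safe}, and \eqref{eq:record} outside $B_{cR}$, we obtain
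\[
g\ge c\,m(\rho)\ \text{ on }\Sigma_\rho,\qquad\|g\|_\rho\le Cm(\rho),\qquad\|g^-\|_\rho\le\big(CK^{-\eps}+C_K/\Theta_0\big)m(\rho).
\]
Lemma \ref{lem:spread} gives $g\ge0$ in $B_\rho$ for every $\xi$. With $u=\partial_\nu w$, this and the case $\xi=0$ give
\begin{equation}\label{eq:mono}
\tfrac12|\nabla w|\le u\le C|\nabla w|,\qquad u(x)\ge c\,\frac{m(\rho_0)}{\varphi(\rho_0)}\E_x\tau_{B_{3\rho_0}\setminus D}\qquad\text{in }B_{\rho_0}.
\end{equation}

\emph{Step 2: decay of the oscillation.} Fix a coordinate $i$ and put $\theta_k=4(1-\lambda)^k$. For all $k$ with $\rho_k>0$ we construct nested intervals $[a_k,b_k]$ of length $\theta_k$ such that
\[
a_ku\le\partial_iw\le b_ku\quad\text{in }B_{\rho_k}.
\]
By \eqref{eq:mono} we can start with $[-2,2]$. Suppose that the $k$-th interval is given and $\rho=\rho_{k+1}>0$. Put $g_1=\partial_iw-a_ku$ and $g_2=b_ku-\partial_iw$, and let $\rho_{-1}=\infty$. If $-1\le j\le k$ and $\rho_{j+1}\le|y|<\rho_j$, the earlier steps and \eqref{eq:record} give
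\[
|g_l(y)|\le C\theta_j|\nabla w(y)|\le C\Big(\frac2K\Big)^{k-j}\theta_k\,m(\rho)\frac{\gamma(|y|)}{\gamma(\rho)},\qquad l=1,2 .
\]
In $B_\rho$ we have $|g_l|\le C\theta_km(\rho)$, and in $B_{\rho_k}$ we have $g_l\ge0$. Hence
\[
\|g_l\|_\rho\le C\theta_km(\rho),\qquad\|g_l^-\|_\rho\le C\theta_km(\rho)/K .
\]
Also $\Gamma(\rho)\le K^{-k-1}m(\rho)\le\theta_km(\rho)/K$.

Since $m(\rho)\le m(\rho_k)$, we have $\gamma(\rho_k)\ge K\gamma(\rho)$. So $\rho_k\ge cK\rho$ by \eqref{eq:gauge}, and $\Sigma_\rho\subset B_{\rho_k}$. Fix a point of $\Sigma_\rho$. There $u\ge c\,m(\rho)$, and $g_l\ge\theta_ku/2$ for some $l$, because $g_1+g_2=\theta_ku$. For this $l$, the directional derivative $g=g_l-\lambda\theta_ku$ satisfies
\[
\max_{\Sigma_\rho}g\ge c\,\theta_km(\rho),\qquad\|g\|_\rho\le C\theta_km(\rho),\qquad\|g^-\|_\rho\le C(\lambda+1/K)\theta_km(\rho),
\]
with $c,C$ independent of $k$, $\lambda$ and $K$. For small $\lambda$ and large $K$, Lemma \ref{lem:spread} gives $g\ge0$ in $B_\rho$. So one end of the interval can be moved inwards by $\lambda\theta_k$, which completes the induction.

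\emph{Step 3.} On $B_{\rho_k}\cap\{\nabla w\ne0\}$ the vector $\nabla w/u$ has length at least $c$ and oscillation at most $C\theta_k$. So the directions of $\nabla w$ there form a non-empty set of diameter at most $C\theta_k$. The closures of these sets are nested, and we take $n$ in all of them. If $\Theta(s)>1+\Theta_0K^k$, then $s\le\rho_k$. The proposition follows with $K^{-\eta_0}=1-\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}

Let $0\in D$, take $n$ from Proposition \ref{prop:flat}, and put $\beta=\eps\eta_0$. We first show that the gradient is smaller on one side of the hyperplane orthogonal to $n$:
\begin{equation}\label{eq:lower}
|\nabla w(y)|\le C\,\Theta(s)^{1-\beta}\gamma(s),\qquad n\cdot y\le0,\quad|y|\le3s,\quad0<s\le1 .
\end{equation}
By doubling and the boundedness of $\nabla w$, it is enough to treat $|y|<s/2$. Let $\theta=C\Theta(s)^{-\eta_0}$ be the bound in Proposition \ref{prop:flat}. If $\theta\ge1$, then $\Theta(s)\le C$ and \eqref{eq:lower} is clear. Suppose that $\theta<1$. If $z\in B_s$ and $n\cdot z<-\theta s$, then $w$ is non-increasing along the segment from $0$ to $z$, so $z\in D$. Therefore \eqref{eq:half} applies, with $h=\theta s$, to the exit time $\tau$ of $B(y,s/2)\setminus D$. With \eqref{eq:ratio} it gives $\E_y\tau\le C\theta^\eps\varphi(s)$. By \eqref{eq:mg} and \eqref{eq:tail},
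\[
|\nabla w(y)|\le C\big(\|\nabla w\|_s+\varphi(s)\big)\theta^\eps\le C\,\Theta(s)\gamma(s)\,\theta^\eps ,
\]
which is \eqref{eq:lower}.

Now let $|x|\le\rho\le1$, and let $\tau$ be the exit time of $\{n\cdot y\ge0\}\cap B(x,1)\setminus D$. Unless $\nabla w(X_\tau)=0$, either $n\cdot X_\tau\le0$ or $|X_\tau-x|\ge1$. Split according to the dyadic size of $|X_\tau-x|$, and use \eqref{eq:mg}, \eqref{eq:lower} and \eqref{eq:half} with $h=\rho$. We get
\[
\frac{m(\rho)}{U_n(\rho)}\le C+C\sum_{s=2^j\rho\le1,\ j\ge0}\Theta(s)^{1-\beta}\frac{\gamma(s)}{U_n(s)} .
\]
Fix $s_0\in(0,1)$ and let $M=1+\sup_{s_0\le\rho\le1}m(\rho)/U_n(\rho)$, which is finite. By \eqref{eq:gauge}, $\Theta(s)\le CMU_n(s)/\gamma(s)$ for $s_0\le s\le1$. By \eqref{eq:gauge1}, each term of the sum is then at most $CM^{1-\beta}s^{\eps\beta}$. Thus $M\le C+CM^{1-\beta}$, and $M\le C$ independently of $s_0$. We have proved that
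\begin{equation}\label{eq:growth}
m(\rho)\le CU_n(\rho)\le C\omega(\rho),\qquad0<\rho\le1 .
\end{equation}

Let $|h|\le1$ and $\Delta=\nabla J_1(\cdot+h)-\nabla J_1$. By \eqref{eq:growth}, \eqref{eq:j2} and \eqref{eq:gauge1}, $|\Delta(x)|\le C\omega(|h|)$ when $x$ or $x+h$ lies in $D$. The process $\nabla J_1(X_t)$ is a martingale up to $T_1$. Indeed, up to that time the difference quotients of $J_1$ in any two opposite directions are supermartingales. Hence $\Delta(X_t)$ is a martingale until $X_t$ or $X_t+h$ enters $D$, and the bound on $\Delta$ holds everywhere. The same is true for $J_2$. This proves \eqref{eq:thm2}, the case $|x-y|>1$ being trivial. Formula \eqref{eq:formula} was proved in Lemma \ref{lem:half}. \qed

\subsection{Proof of Theorem \ref{thm:3}}

Take $x_0=0\in\partial D$. If $\Theta$ is bounded, (i) follows from \eqref{eq:gauge1}. Suppose that it is not. Primed constants may depend on $x_0$ and on the payoffs. Put $H(x)=\E_x\tau_{B_{3\rho_0}\setminus D}$. By \eqref{eq:mono}, $|\nabla w|\ge c'H$ in $B_{\rho_0}$.

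Let $\theta\in(0,\kappa/8)$, to be fixed below. By Proposition \ref{prop:flat} there is a ball $B=B_{5R_1/\kappa}\subset B_{\rho_0}$ in which $|\nabla w-|\nabla w|n|\le\theta|\nabla w|$. In $B$, the function $w$ is non-decreasing along the open cone $\mathcal C=\{n\cdot y>\theta|y|\}$. Hence, within $B$, the cone $z-\mathcal C$ lies in $D$ and the cone $z+\mathcal C$ misses $D$, for every $z\in\partial D\cap B$. In particular $D$ is a Lipschitz subgraph near $0$.

Fix $z\in\partial D\cap B_{R_1}$, and for $s\le R_1$ let $\chi(s)$ be the infimum of $H$ on $z+\Sigma(n,s)$. A ball of radius $s/2$ centred in this set lies in $B\setminus D$, so $\chi(s)\ge c\varphi(s)$.

Let $6s/\kappa\le R\le R_1$. Suppose that $D\cap B(z,t)\subset\{n\cdot(y-z)\le\vartheta(t)t\}$, with $0<\vartheta(t)\le1$, for the radii $t=2^js\le2R$, $j\ge0$. We claim that, for a small constant $c_*$,
\begin{equation}\label{eq:claim}
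\sum_t\vartheta(t)^\eps\le c_*\quad\Longrightarrow\quad\frac{\chi(s)}{U_n(s)}\ge c\,\frac{\chi(R)}{U_n(R)} .
\end{equation}
Let $x\in z+\Sigma(n,s)$, and let $\tau$ be the exit time of $\{n\cdot(y-z)\ge0\}\cap B(z,R)\setminus D$. Put $U(y)=U_n((n\cdot(y-z))^+)$, and note that $U_n(0)=0$ by \eqref{eq:ratio}. The strong Markov property gives
\[
U_n(s)\le U(x)=r\E_x\tau+\E_xU(X_\tau).
\]
By \eqref{eq:tail}, \eqref{eq:gauge} and \eqref{eq:gauge1}, the first term and the event $|X_\tau-z|\ge R$ contribute at most $CU_n(R)\E_x\tau/\varphi(R)$. Inside $B(z,R)$ only points of $D$ contribute, and $U\le C\vartheta(t)^\eps U_n(t)$ on $D\cap B(z,t)$. By \eqref{eq:half}, $\P_x(|X_\tau-z|\ge t/2)\le CU_n(s)/U_n(t)$; for $t\le12s/\kappa$ this is just doubling. So these points contribute at most $Cc_*U_n(s)$. It follows that $\E_x\tau\ge c\varphi(R)U_n(s)/U_n(R)$. Since $H(x)\ge\E_xH(X_\tau)$, Lemma \ref{lem:exit}(b) proves \eqref{eq:claim}.

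First apply \eqref{eq:claim} with $\vartheta\equiv\theta$ and $R=As$, choosing $A$ large and then $\theta$ small. By \eqref{eq:gauge},
\[
\frac{\chi(s)}{\gamma(s)}\ge cA^\eps\frac{\chi(As)}{\gamma(As)}\ge2\,\frac{\chi(As)}{\gamma(As)},\qquad As\le R_1 .
\]
Hence $|\nabla w(z+sn)|\ge c's^{-\log2/\log A}\gamma(s)$, uniformly in $z$. Let $\eta=\min\{\eps,\eta_0\log2/\log A\}$. Proposition \ref{prop:flat} at the point $z$ now gives a unit vector $n_z$ with
\[
\big|\nabla w-|\nabla w|\,n_z\big|\le C's^\eta|\nabla w|\quad\text{in }B(z,s),\qquad s\le R_1 .
\]
By the cone argument above, in $B(z,s)$ the set $D$ contains $\{n_z\cdot(y-z)<-C's^{1+\eta}\}$ and misses $\{n_z\cdot(y-z)>C's^{1+\eta}\}$. There are points with $\nabla w\neq0$ arbitrarily close to any boundary point $z'$, so $|n_z-n_{z'}|\le C'|z-z'|^\eta$. Thus the boundary is of class $C^{1,\eta}$ near $0$, with outer normal $n$ at $0$.

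Finally apply \eqref{eq:claim} at $z=0$, with $\vartheta(t)=C't^\eta$ and a fixed small $R$. It gives $m(s)\ge c'\chi(s)\ge c'U_n(s)$ for small $s$. The upper bound is \eqref{eq:growth}. \qed

\section{Three examples}\label{sec:ex}

\subsection{Variance gamma process}

Let $X$ be the real process with $\E e^{i\xi X_t}=(1+\xi^2)^{-t}$. The estimates for suprema in \cite{kmr} give $\P(S\le h)\asymp(\log(1/h))^{-1/2}$ as $h\to0$. By Theorem \ref{thm:1}, every admissible game has a $C^1$ value, with
\[
|V'(x+h)-V'(x)|\le C(\log(1/h))^{-1/2},\qquad0<h\le1/2 .
\]
By Proposition \ref{prop:sharp}, $V'$ need not be H\"older continuous of any order.

\subsection{Strictly stable processes}

Let $X$ be strictly $\alpha$-stable in $\R^d$, $0<\alpha<2$. Suppose that its spectral measure, which may be atomic and asymmetric, is not carried by a closed hemisphere. Then $\varphi(R)=\varphi(1)R^\alpha$, and (J) holds by scaling and compactness of the sphere. Formula \eqref{eq:formula} gives $U_n(h)\asymp h^{\alpha\P(n\cdot X_1<0)}$.

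\begin{corollary}
For such a process and admissible payoffs, $V\in C^{1,\beta_*}(\R^d)$ with
\[
\beta_*=\alpha\min_{|n|=1}\P(n\cdot X_1<0),
\]
and this exponent is optimal. At a non-degenerate point $x_0\in\partial D_i$ with outer normal $n$, the supremum of $|\nabla(V-G_i)|$ on $B(x_0,s)$ is of exact order $s^{\alpha\P(n\cdot X_1<0)}$.
\end{corollary}

\subsection{Independent coordinates of different orders}

Theorem \ref{thm:1} does not extend to all processes in the plane. Let $X=(Y^1,Y^2)$ have independent coordinates with $\E e^{i\xi Y^k_t}=e^{-t|\xi|^{\alpha_k}}$, where $0<2\alpha_2<\alpha_1<1$. Every projection is symmetric and is not compound Poisson, so $U_n(0)=0$ for all $n$. As $U_n(h)$ is upper semicontinuous in $n$, Dini's theorem gives $\omega(0+)=0$.

\begin{proposition}
For this process and $r=2$ there are admissible payoffs for which $V$ is not differentiable.
\end{proposition}

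\begin{proof}
Let $F(x)=\tanh x_2-\frac12\cos x_1$. Let $-G_1$ be the potential of $F$, so that $|G_1|\le3/4$, and let $G_2=1$. With our convention on killing,
\[
w(x)=\sup_\tau\E\int_0^\tau F(x+X_t)\,dt .
\]
This function is even in $x_1$ and non-decreasing in $x_2$. Dynkin's formula for the cosine gives
\[
\E\int_0^\tau\cos Y^1_t\,dt=\tfrac13(1-\E\cos Y^1_\tau)\ge\tfrac23\E\tau .
\]
Use the same stopping time at $(x_1,x_2)$ and $(-x_1,x_2)$, and take the average. Since $\tanh$ is $1$-Lipschitz, we get
\begin{equation}\label{eq:parab}
w(x_1,x_2)\ge w\big(0,x_2+\tfrac13(1-\cos x_1)\big).
\end{equation}

Clearly $w(0,x_2)>0$ for large $x_2$. For very negative $x_2$, a dilated cutoff provides $k\in C^2_b(\R)$ with $k(0)=0$, $k\ge\tanh(x_2+\cdot)^+$, and image under the generator of $Y^2$ at most $2/3$. Dynkin's formula gives $\E\int_0^\tau k(Y^2_t)dt\le\frac13\E\tau$, so $w(0,x_2)=0$. Let $b$ be the largest zero of $w(0,\cdot)$. By \eqref{eq:parab}, $D\subset\{x_2+\frac13(1-\cos x_1)\le b\}$.

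For every $a>0$, almost surely for all small $t$, we have $|Y^2_t|\le t^{1/\alpha_2-a}$ \cite{pruitt} and $|Y^1_t|\ge t^{1/\alpha_1+a}$ \cite{takeuchi}. As $2/\alpha_1<1/\alpha_2$, the time $T=\inf\{t\colon Y_t^2+\frac13(1-\cos Y^1_t)<0\}$ is a.s.\ positive. For $h>0$, the optimal stopping time from $(0,b+h)$ is at least $T$. Using it from $(0,b+2h)$ gives, for $h\le1$,
\[
w(0,b+2h)\ge\E\int_0^T\big(\tanh(b+2h+Y^2_t)-\tanh(b+h+Y_t^2)\big)dt\ge ch .
\]
Since $w(0,x_2)=0$ for $x_2\le b$, the value has an angle at $(0,b)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For bounded, smooth and uniformly separated payoffs, the distribution functions of the Wiener--Hopf factors give the optimal modulus of continuity for the gradient of the value of a Dynkin game. This holds for all L\'evy processes on the line, and under (J) in any dimension. It does not require solving the game or knowing its stopping sets. Under (J), the factor in the normal direction also gives the exact rate of detachment at each non-degenerate boundary point.

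We have not treated payoffs that are unbounded, that have angles or that touch each other, nor the structure of the degenerate boundary points. The last example shows that (J) cannot simply be dropped in the plane. We do not know the exact class of processes in $\R^d$ for which \eqref{eq:thm2} holds.

\end{document}
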